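# A Short Proof of the Limit Law for the Minimax Quantile Estimator

Claude

*Autonomous unpublished manuscript*

Pearl's limit theorem describes the rescaled minimax value of a tall uniform $d$-ary tree, $d\ge2$, whose leaves are independent draws from a distribution $F$. This paper proves the limit law by trapping it between two explicit exponential curves. The proof rests on the concavity of one elementary function, and assumes only that $F$ has a positive derivative $f$ at the estimated quantile. The limit law has variance $c_d/f^2$, where $c_d$ depends only on $d$. The rescaled variances converge to this value exactly when $F$ has a finite absolute moment of some positive order. Pearl's approximation $c_d\approx1/(2\pi)$ is shown to hold within a factor of two for $2\le d\le5$, but to fail as $d\to\infty$.

## 1. Introduction

The subject of this paper is the error made when a quantile is estimated by the minimax value of a tree. Fix an integer $d\ge2$ and take a uniform $d$-ary tree of height $2n$ whose levels alternate between MAX and MIN, with MAX at the root. Give the leaves independent copies of a variable $X$ with distribution function $F$, and call the root value $V_n$. Let $q$ be the root of $(1-q)^d=q$ in $(0,1)$, and put

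$$p=1-q,\qquad a=\Big(\frac{p}{dq}\Big)^2,\qquad g(x)=\big[1-(1-x)^d\big]^d .$$

Our standing assumption is that, at some point $\zeta$,

$$F(\zeta)=q,\qquad F'(\zeta)=f\in(0,\infty). \tag{1}$$

Pearl [1] assumes more, namely a continuously differentiable density near $\zeta$. The positivity of $f$ is implicit in his formulas.

His main result [1, Theorem 2] says that $y_n=(V_n-\zeta)/a^n$ has a limiting distribution $\phi$ that solves $\phi(y)=g(\phi(ay))$. It adds, on numerical grounds, that the limiting variance is roughly $1/(2\pi f^2)$. Random game values of this kind had been studied by Thomas and David [2, 3]. A proof of the limit law was published by Ali Khan, Devroye, and Neininger [4], and extended to random trees by Martin and Stasiński [5]. Alsmeyer and Meiners [6] described all solutions of the functional equation and showed that $\phi$ is entire.

The proofs in [4, 5] work near the fixed point $q$ of $g$ and then pass to the whole line by further arguments. On a logarithmic scale, however, $g$ is concave everywhere. The inequalities needed then become tangent-line inequalities, valid on the whole line from the start.

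Sections 2 and 3 contain the complete proof of the limit law, and use no result from the papers cited. Section 4 replaces the numerical statement about the variance by proved bounds. Section 5 compares the argument with earlier ones.

## 2. The Minimax Recursion on a Logarithmic Scale

Extend $g$ by $0$ for $x\le0$ and by $1$ for $x\ge1$, so that it is continuous and nondecreasing on $\mathbb R$. Write $g^n$ for its $n$th iterate. The minimum of $d$ independent copies of $X$ has distribution function $1-(1-F)^d$, and their maximum has distribution function $F^d$. Hence

$$P(y_n\le y)=g^n\big(F(\zeta+a^ny)\big). \tag{2}$$

From $p^d=q$ we get $g(q)=q$ and $g'(q)=(dp^{d-1})^2=1/a$. Also $a<1$, because

$$p=1-p^d=q(1+p+\dots+p^{d-1})<dq.$$

Let $k(t)=\log\big(1-(1-e^t)^d\big)$ for $t<0$, and $k(t)=0$ for $t\ge0$. For $t<0$,

$$k'(t)=\frac{d\,e^t(1-e^t)^{d-1}}{1-(1-e^t)^d}=\frac{d}{\sum_{j=0}^{d-1}(1-e^t)^{-j}},$$

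which is positive and decreasing. So the continuous function $k$ is nondecreasing and concave on $\mathbb R$. The same is therefore true of

$$\log g(e^t)=d\cdot k(t)\qquad\text{and}\qquad \log\big(1-g(1-e^t)\big)=k(d\cdot t). \tag{3}$$

The first of these functions fixes $\log q$ and the second fixes $\log p$. Each has slope $g'(q)=1/a$ at that point. Since a concave function lies below its tangents, we have proved:

**Lemma.** *For every real $t$,*

$$g(qe^{at})\le qe^{t},\qquad g(1-pe^{at})\ge1-pe^{t}. \tag{4}$$

## 3. The Limiting Distribution

For $H:\mathbb R\to\mathbb R$, put $(TH)(y)=g(H(ay))$. The operator $T$ preserves pointwise inequalities, and $(T^nH)(y)=g^n(H(a^ny))$.

(i) *Construction.* Define

$$L(y)=1-pe^{-y/p},\qquad U(y)=qe^{y/q}.$$

The inequality $e^t\ge1+t$ gives $L(y)\le q+y\le U(y)$. The Lemma says that $TU\le U$ and $TL\ge L$. Thus $T^nU$ decreases with $n$ and stays above $L$. Its limit $\Phi$ is nondecreasing, takes values in $[0,1]$, and satisfies

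$$T\Phi=\Phi,\qquad L\le\Phi\le U. \tag{5}$$

Since $U(-\infty)=0$ and $L(\infty)=1$, we have $\Phi(-\infty)=0$ and $\Phi(\infty)=1$. Since $L$ and $U$ both have value $q$ and slope $1$ at the origin, we have $\Phi(0)=q$ and $\Phi'(0)=1$.

(ii) *Continuity.* The function $\log U$ is linear, and by (3),

$$\log (T^{n+1}U)(y)=d\cdot k\big(\log (T^nU)(ay)\big).$$

As $k$ is concave and nondecreasing, every $\log T^nU$ is concave. The limit $\log\Phi$ is finite, since $\Phi(y)=g^n(\Phi(a^ny))$ and $\Phi(a^ny)>0$ for large $n$. A finite concave function on $\mathbb R$ is continuous. So $\Phi$ is a continuous distribution function.

(iii) *Convergence and uniqueness.* Let $H$ be any function with $H(0)=q$ and $H'(0)=f$. Fix $y$ and $\varepsilon>0$. Comparing derivatives at the origin gives, for large $n$,

$$\Phi\big(a^n(fy-\varepsilon)\big)\le H(a^ny)\le\Phi\big(a^n(fy+\varepsilon)\big).$$

Apply $g^n$ and use $T^n\Phi=\Phi$:

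$$\Phi(fy-\varepsilon)\le (T^nH)(y)\le\Phi(fy+\varepsilon).$$

By continuity, $(T^nH)(y)\to\Phi(fy)$. For $H(y)=F(\zeta+y)$, this is the convergence of (2). If instead $H=TH$, it shows that $H(y)=\Phi(fy)$.

Finally, $\Phi$ has exponentially bounded tails by (5), so its variance $c_d$ is finite. This completes the proof of the limit law.

**Theorem 1.** *Let $d\ge2$ and assume (1). Then $P(y_n\le y)\to\phi(y)=\Phi(fy)$ for every real $y$. The limit is a continuous distribution function, and is the unique solution of*

$$\phi(y)=g(\phi(ay)),\qquad \phi(0)=q,\qquad \phi'(0)=f.$$

*Its variance is $c_d/f^2$, where $0<c_d<\infty$ depends only on $d$.*

## 4. The Limiting Variance

Pearl's statement about the variance raises two further questions: whether $\operatorname{Var}y_n$ tends to $c_d/f^2$, and how close $c_d$ is to $1/(2\pi)$.

(i) *Convergence of moments.* Suppose $E|X|^\beta<\infty$ for some $\beta>0$. Then, for a small enough $\delta>0$ and all $s\ge0$,

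$$F(\zeta-s)\le q(1+\delta s)^{-\beta},\qquad 1-F(\zeta+s)\le p(1+\delta s)^{-\beta}. \tag{6}$$

To prove the first inequality, choose $s_0>0$ with $F(\zeta-s)\le q-fs/2$ on $[0,s_0]$. On that interval, use $(1+\delta s)^{-\beta}\ge1-\beta\delta s$. For $s\ge s_0$, monotonicity and Markov's inequality give constants $\theta<1$ and $C$ with

$$\big(F(\zeta-s)/q\big)^{1/\beta}\le\min(\theta,C/s).$$

It then suffices that $\theta+\delta C\le1$. The second inequality is proved in the same way.

Insert (6) in (2) and apply the Lemma $n$ times to each tail. This gives

$$P(|y_n|>y)\le(1+\delta a^ny)^{-\beta/a^n}\qquad(y\ge0).$$

The right side is nonincreasing in $n$, and $\beta/a^n\to\infty$. So $\limsup_n E|y_n|^r<\infty$ for every $r>0$. By uniform integrability, every moment of $y_n$ converges to that of $\phi$.

The moment assumption is necessary. On $[0,1]$ we have $g(x)\ge x^d$ and $1-g(x)\ge(1-x)^d$. If $EV_n^2<\infty$ for even one $n$, both tails of $F$ are therefore $O(|v|^{-2/d^n})$, and $X$ has a finite absolute moment of positive order.

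(ii) *A comparison principle.* Put $\lambda=dq/p=a^{-1/2}$ and $u(s)=1-s^d$. Then

$$u(p)=p,\qquad |u'(p)|=\lambda,\qquad 1-g(1-s)=u(u(s)).$$

Let $W$ be positive and continuous on $(0,1)$ with $W(p)=1$, and put $R(s)=\int_s^pW$. Take leaves distributed as $X=R(S)$, with $S$ uniform on $(0,1)$, and suppose that $EX^2<\infty$. Then (1) holds with $\zeta=0$ and $f=1$, so $\operatorname{Var}y_n\to c_d$ by (i).

Since $P(V_n>R(s))=u^{2n}(s)$, the variable $y_n$ is distributed as $R_n(S)$, where $R_n$ is the decreasing function defined by

$$R_n(u^{2n}(s))=\lambda^{2n}R(s).$$

Suppose that

$$W(u(s))\,|u'(s)|\le\lambda W(s)\qquad(0<s<1). \tag{7}$$

The chain rule gives $W(u^{2n}(s))\,(u^{2n})'(s)\le\lambda^{2n}W(s)$, which says that $|R_n'|\ge|R'|$. The variance is half the mean squared difference of two independent copies, so $\operatorname{Var}y_n\ge\operatorname{Var}X$. Thus (7) implies $c_d\ge\operatorname{Var}X$. Likewise, the reverse of (7) implies $c_d\le\operatorname{Var}X$. Equality always holds in (7) at $s=p$.

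(iii) *A lower bound.* Write $\Sigma(s)=1+s+\dots+s^{d-1}$, and take

$$W(s)=\Big(\frac{pq}{s(1-s)}\Big)^{\alpha},\qquad \alpha=\frac{d-1}{d-1+p/q-\lambda}.$$

Here $p/q-\lambda=p\Sigma'(p)/\Sigma(p)>0$, so $0<\alpha<1$ and $X$ is bounded. We have

$$\frac{W(u(s))\,|u'(s)|}{W(s)}=d\,s^{(d-1)(1-\alpha)}\,\Sigma(s)^{-\alpha}.$$

The logarithm of this ratio is concave in $\log s$, and is stationary at $s=p$ by the choice of $\alpha$. Hence (7) holds. The Cauchy–Schwarz inequality, integration by parts, and Jensen's inequality with $\int_0^1\log(s(1-s))\,ds=-2$ now give

$$c_d\ge12\operatorname{Cov}(X,S)^2=3\Big(\int_0^1s(1-s)W(s)\,ds\Big)^2\ge3(pq)^{2\alpha}e^{4\alpha-4}. \tag{8}$$

(iv) *An upper bound.* Take instead

$$W(s)=\frac As+\frac B{1-s},\qquad A=\frac p{1+\lambda},\qquad B=\frac{\lambda q}{1+\lambda}.$$

Put $D(s)=s\big[W(u(s))|u'(s)|-\lambda W(s)\big]$. Differentiation gives

$$(1-s)^2D'(s)=\frac{d^2A\,s^{d-1}}{\Sigma(s)^2}-\lambda B.$$

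The right side vanishes at $p$, since $\Sigma(p)=p/q$. It increases on $(0,1)$, because the nonconstant terms of $s^{-(d-1)/2}\Sigma(s)$ pair off into decreasing functions $s^i+s^{-i}$. So $D\ge D(p)=0$, which is the reverse of (7).

Up to an additive constant, $X=-A\log S+B\log(1-S)$. The two logarithms have variance $1$ and covariance $1-\pi^2/6$. Therefore

$$c_d\le(A-B)^2+\frac{\pi^2}{3}AB. \tag{9}$$

The bounds, rounded outward, may be compared with $1/(2\pi)=0.159\ldots$

| $d$ | $q$ | Lower bound (8) | Upper bound (9) |
|---|---|---|---|
| 2 | 0.38197 | 0.122 | 0.197 |
| 3 | 0.31767 | 0.108 | 0.184 |
| 4 | 0.27551 | 0.096 | 0.172 |
| 5 | 0.24512 | 0.086 | 0.163 |

As $d\to\infty$, the equation $q=(1-q)^d$ forces $q\to0$, and $\lambda\ge-d\log p=\log(1/q)\to\infty$. Thus $A$ and $B$ both tend to zero, and so does $c_d$. The findings of this section are collected below.

**Theorem 2.** *Let $d\ge2$ and assume (1). Then $\operatorname{Var}y_n\to c_d/f^2$ if and only if $E|X|^\beta<\infty$ for some $\beta>0$. The constant $c_d$ satisfies (8) and (9). It is within 25 percent of $1/(2\pi)$ for $d=2$, and within a factor of two for $2\le d\le5$. It tends to zero as $d\to\infty$.*

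Pearl's value is therefore a fair approximation for small branching factors, but is not correct within any fixed factor for all $d$.

## 5. Comparisons with Earlier Proofs

The closest earlier argument is that of [4], in the form given in [5, Section 4.1]. The plan of combining monotone iteration with two-sided bounds comes from there. That argument has four separate parts:

1. Polynomial bounds on a small interval, obtained by Taylor expansion and induction.
2. Eventual monotonicity of the iterates on each bounded interval.
3. Identification of the limits at $\pm\infty$, using the fact that $0,q,1$ are the only fixed points of $g$.
4. A proof of continuity, first near the origin and then everywhere.

The new step here is the choice of $L$ and $U$. The single chain $L\le TL\le TU\le U$ replaces the first three parts, and also gives finite variance. The concavity that proves the chain settles the fourth. No higher-order Taylor estimate, classification of fixed points, or prior proof that $V_n\to\zeta$ is needed. In exchange, the proof uses the particular form of $g$, and does not cover the general random trees of [5].

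One can also obtain a local solution of the functional equation from Koenigs' linearization theorem [7]. That theorem contains the convergence estimate at issue. Its local solution must still be extended to the line and shown to be a distribution function, which again calls for the global dynamics of $g$.

Several ingredients have precedents in other settings. The monotonicity of $k'$ is a special case of a fact used by Esary and Proschan [8] to study the failure rates of systems. Monotonicity replaces smoothness estimates in Kuczma's treatment of Schröder's equation; see [9]. Exponential envelopes like (5) appear in the theory of bi-log-concave distribution functions [10]. The sufficient moment condition of Theorem 2 appears, for a related iteration, in [11, Theorem 9].

The proof of Theorem 1 also covers unequal branching factors, a case for which Pearl expected similar results. Let MIN nodes have $d_1\ge2$ successors and MAX nodes $d_2\ge2$, so that $g(x)=[1-(1-x)^{d_1}]^{d_2}$. Since $g'(0)=g'(1)=0$, there is a fixed point $q\in(0,1)$. Put $p=1-q$ and $a=1/g'(q)$, and assume (1).

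Writing $k_d$ for the function $k$, the two functions in (3) become $d_2k_{d_1}(t)$ and $k_{d_2}(d_1t)$, which are again concave and nondecreasing. The first is strictly concave for $t\le0$ and fixes both $\log q$ and $0$. Its slope $1/a$ at $\log q$ therefore exceeds $1$. The Lemma and Section 3 then go through as before, with a variance constant depending on $d_1$ and $d_2$.
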